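\documentclass[graybox]{svmult}

\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title*{On the Worst-Case Scalability of the Parallel Schwarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{We determine how slow the one-level parallel Schwarz method can be for the Dirichlet problem of the Laplace equation in $\R^d$. We consider all decompositions into at most $N$ connected subdomains, of any shapes and sizes, in which the overlap is at least a fraction $\theta\le 1/4$ of the diameter of the subdomain that supplies the data. For large $N$, the worst-case number of iterations needed to reduce the maximum norm of the error by a factor $\varepsilon\le1/2$ is of order $\theta^{-\lfloor N/2\rfloor}\log\frac1\varepsilon$ if $d=1$, of order $\theta^{-2}N^2\log\frac1\theta\log\frac1\varepsilon$ if $d=2$, and of order $\theta^{-2}(N+N^{2/d}\log\frac1\varepsilon)$ if $d\ge3$. The upper and lower bounds match up to constants depending only on $d$. In every dimension we also construct graded decompositions for which the first contraction occurs after $O(m)$ iterations, although the spectral radius is $1-O(2^{-m})$.}

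\section{Introduction and main results}

A domain decomposition method is called weakly scalable when its iteration count stays bounded as the number $N$ of subdomains grows. The one-level parallel Schwarz method (PSM) has this property on the chains of subdomains that arise in solvation models \cite{CG}, but in general it loses it when many subdomains lie far from the boundary. Ciaramella, Hassan and Stamm \cite{CHS1} asked how many iterations are then needed, as a function of $N$, to reach a prescribed tolerance. They studied $N$ intervals of equal length with overlap $\delta$ that cover $(0,L)$, and proved that the iteration matrix $T$ satisfies $\|T^{\lceil N/2\rceil}\|<1$ in the infinity norm. They also stated, without proof, the estimate
\begin{equation}\label{eq:old}
\rho(T)\le\bigl[1-(\delta/L)^{\lceil N/2\rceil}\bigr]^{1/\lceil N/2\rceil}
\end{equation}
for the spectral radius, which they regarded as conservative. For general decompositions they proposed to follow the contraction from the boundary inwards, one layer of subdomains at a time.

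Several results of this kind are available. Gander and Zhao \cite{GZ} had bounded the time of the first contraction for Schwarz waveform relaxation. In \cite{CHS2} it is bounded by the number of layers plus one for unions of discs and balls. Qin \cite{Qin} proves geometric convergence for general Lipschitz decompositions, and shows that the error can remain constant for a number of steps given by a similar layer count. These theorems locate the first contraction, but they do not give the sharp dependence of the iteration count on $N$. Rates are known for strips of equal width \cite{GZh}. Reusken and Stamm \cite{RS} obtain energy-norm rates for subspace correction methods on unions of balls with comparable radii and boundedly many neighbours. We are not aware of a sharp estimate for subdomains of unrestricted sizes and intersections.

In this article we give such an estimate in every dimension. Like \cite{CHS1}, we work in the maximum norm and use the positivity of $T$. We replace the counting of layers by
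\begin{itemize}
\item barrier functions for the whole decomposition, whose size is controlled by the number of subdomains and the relative overlap alone,
\item and graded decompositions, in which a cluster of small subdomains is separated from the boundary by many length scales.
\end{itemize}
Barriers and Brownian motion are established tools for Schwarz methods; see Lions \cite{Lions} and Mathew \cite{Mathew}. For $d\ge3$ we also use an inequality of Maz'ya and Verbitsky \cite{MV}, and an exponential substitution from the theory of Riccati and Schr\"odinger equations \cite{HMV,FNV}.

We now describe the setting. Let $\Omega\subset\R^d$ be bounded, open and connected, and let $\Omega=\bigcup_{k=1}^N\Omega_k$ with non-empty, open and connected $\Omega_k$. Put $H_k:=\operatorname{diam}\Omega_k$ and $\Gamma_k:=\partial\Omega_k\cap\Omega$. A \emph{decomposition} consists of these sets and of Borel weights $\chi_{jk}\colon\Gamma_j\to[0,1]$ such that $\sum_k\chi_{jk}=1$ and $\chi_{jk}=0$ outside $\Omega_k$. The errors of the PSM satisfy
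\[
\Delta e_j^{n+1}=0\ \text{ in }\Omega_j,\qquad
e_j^{n+1}=0\ \text{ on }\partial\Omega_j\cap\partial\Omega,\qquad
e_j^{n+1}=\sum_k\chi_{jk}e_k^n\ \text{ on }\Gamma_j .
\]
Let $\cE_kg$ be the harmonic function in $\Omega_k$ with data $g$ on $\Gamma_k$ and zero on the rest of $\partial\Omega_k$. It is defined by harmonic measure, so no smoothness is needed. One iteration maps the interface data $\mathbf g=(g_1,\dots,g_N)$ to $T\mathbf g$, where
\[
(T\mathbf g)_j:=\sum_k\chi_{jk}\,\cE_kg_k\quad\text{on }\Gamma_j .
\]
We let $T$ act on bounded Borel data with the supremum norm $\|\cdot\|$, and we study
\[
n_\varepsilon:=\inf\{n\in\mathbb N:\|T^n\|\le\varepsilon\}.
\]

Some overlap must be assumed, since otherwise $n_\varepsilon$ is unbounded already for $N=2$. We say that a decomposition has \emph{relative overlap} $\theta$ if every $\chi_{jk}$ vanishes outside the \emph{core}
\[
K_k:=\{x\in\Omega_k:\operatorname{dist}(x,\Gamma_k)\ge\theta H_k\}.
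\]
For the intervals of length $\ell\ge2\delta$ in \cite{CHS1}, this holds for all $\theta\le\delta/\ell$, and $T$ is the matrix studied there without its two zero rows and columns. We call a decomposition \emph{regular} if $\Omega_k=\Omega\cap B_k$ for balls $B_k$, the radii of intersecting balls differ by a factor of at most $3$, and the number of balls containing any one point is bounded by a constant depending only on $d$. Finally, set
\[
W_d(N,\theta,\varepsilon):=
\begin{cases}
\theta^{-\lfloor N/2\rfloor}\log\frac1\varepsilon, & d=1,\\[2pt]
\theta^{-2}N^2\log\frac1\theta\,\log\frac1\varepsilon, & d=2,\\[2pt]
\theta^{-2}\bigl(N+N^{2/d}\log\frac1\varepsilon\bigr), & d\ge3.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $d\ge1$. There are constants $c,C,N_0>0$, depending only on $d$, such that the following holds for all integers $N\ge2$ and all $\theta\in(0,1/4]$.
\begin{itemize}
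\item[{\rm(a)}] Every decomposition with at most $N$ subdomains and relative overlap $\theta$ satisfies $n_\varepsilon\le C\,W_d(N,\theta,\varepsilon)$ for all $\varepsilon\in(0,1/2]$.
\item[{\rm(b)}] If $N\ge N_0$, then some decomposition of a ball, with at most $N$ subdomains and relative overlap $\theta$, satisfies $n_\varepsilon\ge c\,W_d(N,\theta,\varepsilon)$ for all $\varepsilon\in(0,1/2]$. If $d\ge2$ and $\theta=1/4$, it can be chosen regular.
\item[{\rm(c)}] For every integer $m\ge N_0$, some regular decomposition of a ball with relative overlap $1/4$ satisfies $\|T^n\|<1$ for all $n\ge Cm$, and yet $\rho(T)\ge1-C2^{-m}$.
\end{itemize}
\end{theorem}

Letting $\varepsilon\to0$ in (a) and (b), we find that for large $N$ the smallest possible value of $1-\rho(T)$ is of order
\[
\theta^{\lfloor N/2\rfloor}\quad(d=1),\qquad
\frac{\theta^2}{N^2\log(1/\theta)}\quad(d=2),\qquad
\frac{\theta^2}{N^{2/d}}\quad(d\ge3).
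\]
An exponentially small gap, as in \eqref{eq:old}, is thus unavoidable in one dimension once the intervals may have different lengths. It cannot occur in any higher dimension.

It is instructive to fix $\theta$ and compare with the order $N^{2/d}$, familiar from the condition number of one-level additive Schwarz on uniform decompositions \cite{TW}. In the plane, graded discs raise this order from $N$ to $N^2$. In three dimensions, no choice of shapes, sizes or intersections makes the spectral gap smaller than order $N^{-2/3}$. Nevertheless, halving the error can take order $N$ iterations, so the spectral radius does not determine the iteration count. By (c), the time of the first contraction does not even bound the iteration count polynomially.

The examples that give the exact dependence on $\theta$ use nested intervals for $d=1$ and perforated subdomains for $d\ge2$. We do not claim that this dependence is optimal for convex subdomains when $d\ge2$. The overlap condition can also fail where two interfaces meet on $\partial\Omega$, as they do in \cite{CHS2}. Remark~\ref{rem:weak} gives a version of (a) under a weaker condition designed for such points.

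The three parts of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:a}, \ref{sec:b} and \ref{sec:c}.

\section{Proof of Theorem 1 (a)}\label{sec:a}

From now on $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $d$, and $c,C$ may change from line to line. A function on $\Omega$ is identified with the vector of its restrictions to the sets $\Gamma_j$. Let $X$ be Brownian motion with generator $\Delta$, and let $\tau_k$ be its exit time from $\Omega_k$. Then
\[
\cE_kg(x)=\Ex_x\bigl[g(X_{\tau_k});\,X_{\tau_k}\in\Gamma_k\bigr].
\]
We use Dynkin's formula $\Ex_xv(X_\tau)=v(x)+\Ex_x\int_0^\tau\Delta v(X_t)\,dt$. It holds if $\tau$ is a stopping time of finite mean and $v$ is $C^2$ near a compact set that contains the path up to time $\tau$. Since $T$ is positive and $T\one\le\one$, the functions $T^n\one$ decrease with $n$, and $\|T^n\|=\|T^n\one\|$ as in \cite{CHS1}. Since $W_d$ is non-decreasing in $N$, we may assume in this section that there are exactly $N$ subdomains.

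\begin{lemma}\label{lem:upper}
Let $w$ be a Borel function on $\Omega$, let $M\ge1$ and let $\gamma>0$.
\begin{itemize}
\item[{\rm(i)}] If $0\le w\le M$ and $\cE_kw\le w-1$ on $K_k$ for every $k$, then $n_\varepsilon\le\lceil2M\rceil\lceil\log_2\frac1\varepsilon\rceil$.
\item[{\rm(ii)}] If $1\le w\le M$ and $\cE_kw\le e^{-\gamma}w$ on $K_k$ for every $k$, then $\|T^n\|\le Me^{-\gamma n}$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i) we have $\one\le w-Tw$, so $nT^n\one\le\sum_{i=0}^{n-1}T^i\one\le w$. Hence $\|T^{\lceil2M\rceil}\|\le1/2$, and we take powers. In (ii) we have $T^n\one\le T^nw\le e^{-\gamma n}w$.
\end{proof}

In one dimension the barrier is obtained by removing the intervals from the outside in.

\begin{lemma}\label{lem:d1}
If $d=1$, then some $w$ satisfies the hypothesis of Lemma~\ref{lem:upper}~{\rm(i)} with $M=3\theta^{-\lfloor N/2\rfloor}$.
\end{lemma}
\begin{proof}
We remove the subdomains in rounds $i=1,\dots,r$. Let $S_i$ be the smallest open interval containing all subdomains that are present at the start of round $i$. If one of them equals $S_i$, we remove it and set $p_i:=1$. Otherwise we remove two of them, one sharing its left endpoint with $S_i$ and one sharing its right endpoint, and set $p_i:=\theta$. Thus $\Omega=S_1\supseteq\dots\supseteq S_r\supseteq S_{r+1}:=\emptyset$.

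Define $D_0>\dots>D_r$ by $D_r:=0$ and $D_{i-1}:=(D_i+1)/p_i$. Set $w:=D_0-D_i$ on $S_i\setminus S_{i+1}$, and $w:=0$ outside $\Omega$.

Let $\Omega_k$ be removed in round $i$, and let $x\in K_k$. Then $\cE_kw(x)$ is the linear interpolant of the values of $w$ at the endpoints of $\Omega_k$. The endpoints outside $S_i$ have total weight at least $p_i$. This is clear if $\Omega_k=S_i$. Otherwise one endpoint lies in $\partial S_i$ and the other in $S_i\subseteq\Omega$. The latter belongs to $\Gamma_k$ and has distance at least $\theta H_k$ from $x$, so the former has weight at least $\theta$. Since $w\le D_0-D_{i-1}$ outside $S_i$ and $x\in S_i$, we obtain
\[
\cE_kw(x)\le D_0-p_iD_{i-1}=D_0-D_i-1\le w(x)-1 .
\]

It remains to bound $D_0$. Let $q:=\lfloor N/2\rfloor$, and let $s\le q$ be the number of rounds that remove two subdomains. There are $N-2s$ other rounds, so
\[
D_0=\sum_{i=1}^r\frac1{p_1\cdots p_i}
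\le\sum_{i=1}^s\theta^{-i}+(N-2s)\theta^{-s}
\le\bigl(3+2(q-s)\bigr)\theta^{-s}\le3\theta^{-q}.
\]
\end{proof}

In higher dimensions we first eliminate the shape of the subdomains from the problem.

\begin{lemma}\label{lem:mean}
Let $x\in K_k$ and $B:=B(x,\theta H_k)$. Let $v$ be non-negative, $C^2$ and superharmonic near $\overline{\Omega_k}\cup\overline B$. Then $\cE_kv(x)$ is at most the mean of $v$ over $\partial B$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the exit time from $B$, and let $\tau:=\max(\sigma,\tau_k)$. Since $\Gamma_k\cap B=\emptyset$, we have $\tau=\tau_k$ whenever $X_{\tau_k}\in\Gamma_k$. Non-negativity and Dynkin's formula give $\cE_kv(x)\le\Ex_xv(X_\tau)\le\Ex_xv(X_\sigma)$.
\end{proof}

In the plane the natural barrier is a logarithm. Its range depends on the ratios of the diameters, which we do not control. We therefore let it vary only on the length scales that are occupied by some subdomain.

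\begin{lemma}\label{lem:d2}
Let $d=2$ and $\Lambda:=\log(1+2/\theta)$. Then some $w$ satisfies the hypothesis of Lemma~\ref{lem:upper}~{\rm(i)} with $M=16\,\theta^{-2}N^2(\Lambda+1)$.
\end{lemma}
\begin{proof}
Fix $j$ and $z\in\Omega_j$. Put $r(y):=(H_j^2+|y-z|^2)^{1/2}$ and $s:=\log r$. The function $r$ is $1$-Lipschitz, and $\Delta s=2H_j^2/r^4>0$. Define
\[
b_k:=\max_{\overline{\Omega_k}}s,\qquad
A:=\bigcup_{k=1}^N[b_k-\Lambda,\,b_k+1],\qquad
w_j(y):=\bigl|A\cap(s(y),\infty)\bigr|,
\]
where $|\cdot|$ is Lebesgue measure. Then $0\le w_j\le N(\Lambda+1)$. We claim that
\begin{equation}\label{eq:claim}
\cE_kw_j\le w_j\ \text{ on }K_k\text{ for all }k,\qquad
\cE_jw_j\le w_j-\theta^2/16\ \text{ on }K_j .
\end{equation}
The function $w:=16\,\theta^{-2}\sum_jw_j$ then has the required properties. To prove \eqref{eq:claim}, let $x\in K_k$ and distinguish two cases.

\begin{enumerate}
\item $s(x)<b_k-\Lambda$. Then $e^\Lambda r(x)<e^{b_k}\le r(x)+H_k$, and so $r(x)<\theta H_k/2$. Since $r\ge H_j$, this forces $k\ne j$. For $y\in\Gamma_k$ we have
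\[
r(y)\ge|y-x|-|x-z|\ge\theta H_k-r(x)>r(x).
\]
Thus $0\le w_j(y)\le w_j(x)$ on $\Gamma_k$, and $\cE_kw_j(x)\le w_j(x)$.

\item $s(x)\ge b_k-\Lambda$. The function $v(y):=w_j(x)+s(x)-s(y)$ is superharmonic. Consider the open disc $D:=\{s<b_k+1\}$. At points $y\in D$ with $s(y)\ge s(x)$ we have $w_j(y)=v(y)$, because $[s(x),b_k+1]\subseteq A$. At points with $s(y)<s(x)$ we have $w_j(y)\le v(y)$ by the definition of $w_j$. Hence $v\ge w_j\ge0$ on $D$.

The disc $D$ contains $\overline{\Omega_k}$. It also contains the closure of $B:=B(x,\theta H_k)$, since $H_k\le2e^{b_k}$ implies $r\le e^{b_k}+\theta H_k\le2e^{b_k}$ there. Lemma~\ref{lem:mean} now yields
\[
\cE_kw_j(x)\le\cE_kv(x)\le w_j(x)-\tfrac14\theta^2H_k^2\min_{\overline B}\Delta s\le w_j(x).
\]
If $k=j$, then $|y-z|\le\frac54H_j$ on $\overline B$. Therefore $\Delta s\ge1/(4H_j^2)$ on $\overline B$, which gives the second inequality in \eqref{eq:claim}.
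\end{enumerate}
\end{proof}

Now let $d\ge3$. For $f\ge0$ put $If(x):=\int_{\R^d}|x-y|^{1-d}f(y)\,dy$, and let $Gf:=(-\Delta)^{-1}f$ be the Newtonian potential. We need two classical facts \cite[Ch.~V, \S1]{Stein}. The operator $G$ is a positive constant multiple of $I\circ I$, and the Hardy--Littlewood--Sobolev inequality $\|If\|_{L^2}\le C\|f\|_{L^{2d/(d+2)}}$ holds. The next lemma is a special case of an inequality from \cite{MV}. We include its short proof.

\begin{lemma}\label{lem:MV}
Let $d\ge3$, let $V\ge0$ be bounded with compact support, and let $F:=IV$. Then $I(F^2)\le C\|V\|_{L^{d/2}}F$ on $\R^d$.
\end{lemma}
\begin{proof}
By translation it suffices to consider the origin. Write $B_r:=B(0,r)$, $\kappa:=\|V\|_{L^{d/2}}$ and $J(r):=\int_{|z|\ge r}|z|^{1-d}V(z)\,dz$. H\"older's inequality gives $J(r)\le C\kappa/r$. On $B_r$ we have $F\le I(V1_{B_{2r}})+2^{d-1}J(r)$. The Hardy--Littlewood--Sobolev inequality and the estimate $\|f\|_{L^{2d/(d+2)}}^2\le\|f\|_{L^{d/2}}\|f\|_{L^1}$ then imply
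\[
\int_{B_r}F^2\le C\kappa\int_{B_{2r}}V+Cr^dJ(r)^2 .
\]
Since $If(0)=(d-1)\int_0^\infty r^{-d}\bigl(\int_{B_r}f\bigr)dr$ for $f\ge0$, it follows that
\[
I(F^2)(0)\le C\kappa F(0)+C\int_0^\infty J(r)^2\,dr .
\]
Finally, by symmetry in $z$ and $z'$,
\[
\int_0^\infty J^2\,dr
=\iint\min(|z|,|z'|)\frac{V(z)V(z')}{|z|^{d-1}|z'|^{d-1}}\,dz\,dz'
\le2\int\frac{V(z)}{|z|^{d-1}}\,|z|J(|z|)\,dz,
\]
and the right-hand side is at most $C\kappa F(0)$.
\end{proof}

\begin{lemma}\label{lem:d3}
If $d\ge3$, then some superharmonic $w\in C^2(\R^d)$ satisfies the hypothesis of Lemma~\ref{lem:upper}~{\rm(ii)} with $M=\exp(CN^{1-2/d})$ and $\gamma=c\,\theta^2N^{-2/d}\le1$.
\end{lemma}
\begin{proof}
Choose $z_k\in\Omega_k$, let $\zeta(t):=\min\{1,(3-t)_+\}$, and set
\[
V(x):=\max_k H_k^{-2}\,\zeta\bigl(|x-z_k|/H_k\bigr).
\]
This function is Lipschitz and compactly supported, and $V\ge H_k^{-2}$ on $B(z_k,2H_k)$. By scaling, each of the $N$ functions in the maximum has $L^{d/2}$ norm at most $C$ and Newtonian potential at most $C$. Consequently
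\[
\|V\|_{L^{d/2}}\le CN^{2/d},\qquad GV\le CN .
\]

Let $F:=IV$ and $f:=V+N^{-2/d}F^2$. The function $F$ is bounded and Lipschitz, and it is $O(|x|^{1-d})$ at infinity. Hence $f$ is bounded, Lipschitz and integrable, so $u:=Gf$ is $C^2$ and $-\Delta u=f$. Lemma~\ref{lem:MV} gives $If\le CF$. Thus, for some $C_1\ge1$,
\[
|\nabla u|\le C\,If\le C_1F,\qquad
0\le u\le C\,I(If)\le C\,I(IV)\le CN .
\]
Put $\lambda:=C_1^{-2}N^{-2/d}$ and $w:=e^{\lambda u}$. Then $1\le w\le\exp(CN^{1-2/d})$ and
\[
-\Delta w=\lambda w\bigl(f-\lambda|\nabla u|^2\bigr)\ge\lambda Vw .
\]

Let $x\in K_k$, and let $\mu(r)$ be the mean of $w$ over $\partial B(x,r)$. Since $w$ is superharmonic, its mean over $B(x,r)$ is at least $\mu(r)$. For $0<r\le H_k$ we therefore have
\[
\mu'(r)=\frac{r}{d\,|B(x,r)|}\int_{B(x,r)}\Delta w\le-\frac{\lambda r}{d\,H_k^2}\,\mu(r).
\]
Integration and Lemma~\ref{lem:mean} give $\cE_kw(x)\le\mu(\theta H_k)\le e^{-\lambda\theta^2/(2d)}w(x)$.
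\end{proof}

For $d\le2$, Theorem~\ref{thm:main}~(a) follows from Lemma~\ref{lem:upper}~(i) and Lemmas~\ref{lem:d1} and \ref{lem:d2}. For $d\ge3$, Lemma~\ref{lem:upper}~(ii) and Lemma~\ref{lem:d3} give
\[
\|T^n\|\le\exp\bigl(N^{-2/d}(CN-c\,\theta^2n)\bigr),
\]
which proves (a) in this case as well.

\begin{remark}\label{rem:weak}
Let $0<p\le1$. Suppose that $\chi_{jk}$ may also be non-zero at points of $\Omega_k$ where $\cE_k\one\le1-p$, that is, where $\partial\Omega_k\cap\partial\Omega$ has harmonic measure at least $p$. Then (a) holds with $C/p$ in place of $C$.

For $d\le2$, replace $w$ by $\tilde w:=w+(M+1)/p$. The inequality $\cE_k\tilde w\le\tilde w-1$ still holds on $K_k$. It also holds at the new points, where $\cE_k\tilde w\le M+(1-p)(M+1)/p=(M+1)/p-1$. For $d\ge3$, we have $\cE_kw\le w$ on all of $\Omega_k$. Hence $\cE_k\sqrt w\le(\cE_k\one\cdot\cE_kw)^{1/2}\le e^{-p\gamma/2}\sqrt w$ at both kinds of points. In either case the proof of Lemma~\ref{lem:upper} applies.
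\end{remark}

\section{Proof of Theorem 1 (b)}\label{sec:b}

We begin with the counterpart of Lemma~\ref{lem:upper} for lower bounds.

\begin{lemma}\label{lem:lower}
Let $\psi\ge0$ be bounded interface data with $\|\psi\|>0$, let $\gamma>0$ and let $0<\varepsilon\le1/2$.
\begin{itemize}
\item[{\rm(i)}] If $T\psi\ge(1-\gamma)\psi$ and $\gamma\le1/2$, then $\rho(T)\ge1-\gamma$ and $n_\varepsilon\ge\frac1{2\gamma}\log\frac1\varepsilon$.
\item[{\rm(ii)}] If $T\psi\ge\psi-\gamma\one$, then $n_\varepsilon\ge\frac1{2\gamma}\|\psi\|$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i), positivity gives $\|T^n\|\ge(1-\gamma)^n\ge e^{-2\gamma n}$. In (ii), positivity and $T\one\le\one$ give $T^n\psi\ge\psi-n\gamma\one$, so $\|T^n\|\ge1-n\gamma/\|\psi\|$.
\end{proof}

Put $t_k:=\sup_{x\in\Omega_k}\Ex_x\tau_k$. If $\psi\in C^2(\R^d)$ vanishes on $\partial\Omega$, then Dynkin's formula gives
\begin{equation}\label{eq:loss}
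\cE_k\psi\ge\psi-t_k\sup_{\Omega_k}(-\Delta\psi)_+\quad\text{on }\Omega_k .
\end{equation}
We thus need decompositions with small $t_k$. Whenever the cores cover $\Omega$, we define the weights by assigning each interface point to the first core that contains it. The decomposition then has relative overlap $\theta$.

\begin{lemma}\label{lem:cover}
Let $\Omega=B(0,R)$, and let $h\colon\R^d\to(0,\infty)$ be $\frac12$-Lipschitz with $h\le R$ on $\Omega$. Assume that $d\ge2$ or $\theta=1/4$. Then $\Omega$ has a decomposition into at most $C\int_{B(0,2R)}h^{-d}$ subdomains whose cores cover $\Omega$, and which satisfy
\begin{equation}\label{eq:size}
H_k\le4h(y),\qquad t_k\le C\theta^2h(y)^2\qquad\text{for all }y\in\Omega_k .
\end{equation}
If $\theta=1/4$, it is regular and also satisfies $H_k\ge\frac23h(y)$ for all $y\in\Omega_k$.
\end{lemma}
\begin{proof}
Choose a maximal family of disjoint balls $B(z_i,h_i/5)$ with $z_i\in\Omega$ and $h_i:=h(z_i)$. Put $B_i:=B(z_i,h_i)$ and $U_i:=\Omega\cap B_i$. On $B_i$ we have $h_i/2\le h\le3h_i/2$. The disjoint balls lie in $B(0,2R)$, and each contributes at least $c$ to the integral of $h^{-d}$. This bounds their number. The balls $B_i$ that contain a point $y$ have radii between $\frac23h(y)$ and $2h(y)$, so by comparing volumes there are at most $C$ of them.

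Let $x\in\Omega$. By maximality, some $i$ satisfies
\[
|x-z_i|<\tfrac15\bigl(h(x)+h_i\bigr)\le\tfrac25h_i+\tfrac1{10}|x-z_i| .
\]
For this $i$ we obtain
\begin{equation}\label{eq:deep}
x\in U_i,\qquad\operatorname{dist}(x,\partial B_i)\ge h_i/2\ge2\theta h_i .
\end{equation}
Moreover $h_i\le\operatorname{diam}U_i\le2h_i$, and the mean exit time from $B_i$ is at most $h_i^2/(2d)$. For $\theta=1/4$, the sets $U_i$ therefore have all the stated properties.

Now let $d\ge2$ and $\theta<1/4$. We replace each $U_i$ by two subdomains. Let $a:=16\theta h_i$, and consider the lattices $a\mathbb Z^d$ and $a\mathbb Z^d+(a/2,0,\dots,0)$. For each lattice, remove from $U_i$ those closed balls of radius $a/8$ that are centred at lattice points and contained in $U_i$. The two resulting sets are open and connected, and their union is $U_i$.

Any point has distance at least $a/4$ from one of the two lattices, and so distance at least $a/8=2\theta h_i$ from the corresponding holes. Together with \eqref{eq:deep}, this shows that the cores cover $\Omega$.

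Let $\Omega_k$ be one of the two sets, let $y\in\Omega_k$, and consider a ball of its lattice that is nearest to $y$. Either this ball was removed, or it contains a point outside $U_i$. In the second case the complement of the convex set $U_i$ contains a half-space with that point on its boundary. In both cases the complement of $\Omega_k$ contains a ball of radius $a/8$ within distance $Ca$ of $y$. Brownian motion started at $y$ lies in this ball at time $a^2$ with probability at least $c$. By the Markov property, $\mathbb P_y(\tau_k>na^2)\le(1-c)^n$ for all $n$. Thus $t_k\le Ca^2$, which proves \eqref{eq:size}.
\end{proof}

We can now construct the extremal decompositions.

\begin{proof}[Theorem~\ref{thm:main} (b)]
We treat one dimension first. We then introduce a graded decomposition, and apply it for $d\ge3$ and for $d=2$.

\smallskip\noindent
\emph{1. The case $d=1$.} Let $q:=\lfloor N/2\rfloor$ and $R_i:=2\theta^{-i}-1$. Decompose $\Omega=(-R_q,R_q)$ into the intervals $(-1,R_i)$ and $(-R_i,1)$, where $1\le i\le q$. The interface points are $\pm R_i$ with $0\le i<q$. At $R_i$ we take the data from $(-1,R_{i+1})$, and at $-R_i$ from its mirror image. The point $R_i$ divides $(-1,R_{i+1})$ in the ratio $\theta:(1-\theta)$, so the relative overlap is $\theta$. On even functions, $T$ is the classical Markov chain that waits for $q$ consecutive successes of probability $\theta$.

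Let $\psi(\pm R_i):=1-\theta^{q-i}$, which vanishes for $i=q$. For $i<q$ we have $\psi(R_i)\ge1-\theta$, and hence
\begin{align*}
T\psi(\pm R_i)&=(1-\theta)(1-\theta^q)+\theta(1-\theta^{q-i-1})\\
&=\psi(R_i)-(1-\theta)\theta^q\ge(1-\theta^q)\psi(R_i).
\end{align*}
Lemma~\ref{lem:lower}~(i) gives $n_\varepsilon\ge\frac12\theta^{-q}\log\frac1\varepsilon$.

\smallskip\noindent
\emph{2. A graded decomposition.} Let $d\ge2$, $0<\eta\le1/4$ and $R\ge8$. Apply Lemma~\ref{lem:cover} with
\[
h(x):=\eta+\tfrac12(|x|-1)_+ .
\]
Since $h\ge\eta$ everywhere and $h\ge|x|/4$ for $|x|\ge2$, there are at most $C_0(\eta^{-d}+\log R)$ subdomains. By \eqref{eq:size}, a subdomain that meets $B(0,1)$ lies in $B(0,2)$ and has $t_k\le C\theta^2\eta^2$.

Let $\psi\in C^2(\R^d)$ be the radial solution of $-\Delta\psi=(1-|x|^2)_+$ that vanishes for $|x|=R$. It decreases with $|x|$, and for $|x|\ge1$ it is a constant multiple of $\int_{|x|}^Rr^{1-d}dr$, with a constant depending only on $d$. Thus $\psi\ge c\,g(R)$ on $B(0,2)$, where $g(R):=\int_2^Rr^{1-d}dr$. On subdomains that do not meet $B(0,1)$, the function $\psi$ is harmonic. It follows from \eqref{eq:loss} that
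\begin{equation}\label{eq:rate}
T\psi\ge(1-\gamma)\psi\qquad\text{with }\gamma=C\theta^2\eta^2/g(R).
\end{equation}
In what follows, $N_0$ is so large that our choices satisfy $\eta\le1/4$, $R\ge8$ and $\gamma\le1/2$.

\smallskip\noindent
\emph{3. The case $d\ge3$.} Choose $\eta^{-d}=\log R=N/(2C_0)$, so that there are at most $N$ subdomains. Since $g(R)\ge c$, Lemma~\ref{lem:lower}~(i) and \eqref{eq:rate} give $n_\varepsilon\ge c\,\theta^{-2}N^{2/d}\log\frac1\varepsilon$.

For the same decomposition, consider
\[
\varphi(x):=\log\frac{1+R^2}{1+|x|^2},\qquad
-\Delta\varphi\le\frac{2d}{1+|x|^2}\le\frac{2d}{h(x)^2}.
\]
By \eqref{eq:loss} and \eqref{eq:size}, $T\varphi\ge\varphi-C\theta^2\one$. A subdomain that contains the origin has its boundary in $\overline{B(0,2)}$. The supremum of $\varphi$ over the interfaces is therefore at least $\log((1+R^2)/5)\ge\log R$. Lemma~\ref{lem:lower}~(ii) gives $n_\varepsilon\ge c\,\theta^{-2}N$. The average of the two lower bounds is the assertion.

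\smallskip\noindent
\emph{4. The case $d=2$.} Here $g(R)=\log(R/2)$. The choice $\eta^{-2}=\log R=N/(2C_0)$ gives $\gamma\le C\theta^2N^{-2}$ in \eqref{eq:rate}. By Lemma~\ref{lem:lower}~(i), this settles the range $1/16<\theta\le1/4$.

For $\theta\le1/16$, take instead $R=8$ and $\eta^{-2}=N/(4C_0)$. For large $N_0$ this uses at most $N/2$ subdomains. Let $q:=\lfloor N/2\rfloor$ and $r_i:=4(8\theta)^{-i}$. Add the annuli
\[
\{r_i/2<|x|<2r_{i+1}\},\qquad0\le i<q,
\]
so that the domain becomes $\Omega=B(0,2r_q)$.

We check that the cores still cover $\Omega$. The old subdomains have diameter at most $16$, and their interfaces gain only points with $|x|=8$. Their cores therefore still cover $\{|x|\le4\}$. The $i$th annulus has diameter $r_i/(2\theta)$, so its core contains $\{r_i\le|x|\le r_{i+1}\}$. The core of the last annulus also contains $\{r_q\le|x|<2r_q\}$, because its outer circle is $\partial\Omega$.

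No annulus meets $B(0,1)$. The proof of \eqref{eq:rate} thus applies with $2r_q$ in place of $R$, and
\[
g(2r_q)=\log r_q\ge q\log\frac1{8\theta}\ge\frac q4\log\frac1\theta .
\]
Hence $\gamma\le C\theta^2/(N^2\log\frac1\theta)$, and Lemma~\ref{lem:lower}~(i) gives the assertion.

Finally, for $\theta=1/4$ the decompositions in Steps 3 and 4 are regular by Lemma~\ref{lem:cover}.
\end{proof}

\section{Proof of Theorem 1 (c)}\label{sec:c}

We now grade the subdomains towards a sphere. Let $\theta=1/4$, $\Omega=B(0,4)$ and $m\ge3$. Take the regular decomposition of Lemma~\ref{lem:cover} for
\[
h(x):=\hat h(|x|),\qquad\hat h(r):=2^{-m}+\tfrac12|r-1| .
\]
We first follow the contraction inwards from the boundary, as in \cite{CHS1,CHS2}.

\begin{lemma}\label{lem:first}
For this decomposition, $\|T^n\|<1$ for all $n\ge Cm$.
\end{lemma}
\begin{proof}
Let $x\in K_k$ and $\alpha:=1/(128d)$. We claim that, for Brownian motion started at $x$, the event
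\begin{equation}\label{eq:event}
X_{\tau_k}\in\partial\Omega\qquad\text{or}\qquad|X_{\tau_k}|\ge|x|+\alpha H_k
\end{equation}
has probability at least $\alpha$. This is clear if $\mathbb P_x(X_{\tau_k}\in\Gamma_k)<1/2$. Otherwise $\Ex_x|X_{\tau_k}-x|^2\ge H_k^2/32$. Write $x=|x|\nu$ with a unit vector $\nu$, and let $Y:=(X_{\tau_k}-x)\cdot\nu$. Dynkin's formula gives
\[
\Ex_xY=0,\qquad\Ex_xY^2=\tfrac1d\,\Ex_x|X_{\tau_k}-x|^2\ge4\alpha H_k^2 .
\]
Since $|Y|\le H_k$, we get $\Ex_xY_+=\frac12\Ex_x|Y|\ge2\alpha H_k$, and then $\mathbb P_x(Y\ge\alpha H_k)\ge\alpha$. The claim follows because $|X_{\tau_k}|\ge|x|+Y$.

Define the depth $\Phi(x):=\int_{|x|}^4dr/\hat h(r)$, so that $0<\Phi\le Cm$ on $\Omega$. Since $H_k\ge\frac23h(x)$ and $\hat h$ is $\frac12$-Lipschitz, the second alternative in \eqref{eq:event} lowers $\Phi$ by at least a constant $\beta>0$ depending only on $d$.

We show by induction that $T^n\one\le1-\alpha^n$ at all interface points with $\Phi\le n\beta$. For $n=0$ there are no such points. Suppose that the statement holds for $n$, and let $x\in K_k$ with $\Phi(x)\le(n+1)\beta$. On the event \eqref{eq:event}, the exit point either lies on $\partial\Omega$ or has depth at most $n\beta$. Hence $\cE_k(T^n\one)_k(x)\le1-\alpha\cdot\alpha^n$, which completes the induction. For $n\beta\ge\max\Phi$ we obtain $\|T^n\|\le1-\alpha^n$.
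\end{proof}

\begin{proof}[Theorem~\ref{thm:main} (c)]
By Lemma~\ref{lem:first}, it remains to estimate $\rho(T)$. Let $\psi\in C^2(\R^d)$ be the radial function with
\[
-\Delta\psi=f:=\bigl(1-2^m\bigl||x|-1\bigr|\bigr)_+,\qquad\psi=0\ \text{ on }\partial\Omega .
\]
The source $f$ is supported in $B(0,2)$ and has integral at least $c\,2^{-m}$. Hence $\psi\ge0$ on $\Omega$, and $\psi\ge c\,2^{-m}$ on $B(0,2)$.

Suppose that $\Omega_k$ meets the shell $\{f>0\}$. By \eqref{eq:size}, we then have $H_k\le6\cdot2^{-m}$ and $t_k\le C4^{-m}$. In particular $\Omega_k\subset B(0,2)$, and \eqref{eq:loss} gives
\[
\cE_k\psi\ge\psi-C4^{-m}\ge(1-C2^{-m})\psi\quad\text{on }\Omega_k .
\]
On every other subdomain, $\cE_k\psi=\psi$. For $m\ge N_0$, Lemma~\ref{lem:lower}~(i) yields $\rho(T)\ge1-C2^{-m}$.
\end{proof}

\end{document}
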